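# Sharp Tolerances and a Parity Law for the Cyclic Inexact Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact coordinate descent (ICD) method of Hua and Yamashita uses nonincreasing tolerances bounded by α times the step length, and it converges R-linearly when α is small. We study when this smallness can be removed under the cyclic rule. If some solution avoids zero and the bounds in every coordinate, it can be removed if and only if a certain product of reflections has no periodic orbit with all steps nonzero. For least squares problems with such a solution, these orbits give the exact threshold in α for a uniform linear rate. For almost every least squares problem, the behavior for large α depends only on the parities of the number of variables and the rank. If both are even, every run converges linearly. If both are odd, every run converges, but possibly sublinearly. If the parities differ, the iterates can tend to infinity.

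**Keywords.** l₁-regularized convex optimization, inexact coordinate descent, lower bound, Coxeter transformation.

## 1 Introduction

Our subject is the problem

$$\text{minimize } F(x):=g(Ax)+\langle b,x\rangle+\sum_{i=1}^n\tau_i|x_i|\quad\text{subject to } l\le x\le u, \tag{1.1}$$

with $g$ strictly convex, $A\in\mathbb R^{m\times n}$ and $\tau\ge0$. Its solution need not be unique. We call it *smooth and unconstrained* if $\tau=0$ and all bounds are infinite. The *least squares problem* $F(x)=\frac12\|Ax-z\|^2$ is of this kind.

Luo and Tseng [8] proved linear convergence of exact coordinate descent for $\tau=0$. Hua and Yamashita [6] extended this to (1.1) and to inexact steps. Their steps must not increase $F$, and their residuals must lie below a nonincreasing tolerance that is at most $\alpha$ times the step length. Their Assumption 3.1(v) further requires

$$\alpha<\frac{\sigma\min_j\|A_j\|^2}{L\max_j\|A_j\|^2+1}, \tag{1.2}$$

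where $\sigma$ and $L$ are local convexity and smoothness constants of $g$.

Related results do not decide whether (1.2) is needed. Attouch, Bolte and Svaiter [1] allow any relative error constant, but assume sufficient decrease, which [6] derives from (1.2). The analyses of inexact coordinate methods in [9, 12] bound objective values under other error criteria. Bolte and Pauwels [2] show that exact coordinate descent can fail to converge on a specially constructed smooth convex function, outside the class covered by [6].

The natural obstruction is a step that jumps across the coordinate minimizer without changing $F$. This is over-relaxation with factor 2, whose failure is classical [10]. A sweep of such steps is a Coxeter transformation [3], and the triangular formula for it used below is standard [5]. Shao [11] studies these sweeps for linear systems, where the eigenvalue 1 and its link with parity also arise. However, the ICD method cannot follow an arbitrary reflection orbit, because one short step lowers all later tolerances. It must also reach the optimal value. We analyze the effect of these two restrictions and obtain the following results for the cyclic rule.

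- We replace (1.2) by a weaker bound, given by a number $\alpha^*\in(0,\infty]$ defined through periodic reflection orbits. For least squares problems having a solution without zero coordinates, $\alpha^*$ is the exact threshold for a uniform linear rate.
- If (1.1) has a solution with $x_i^*\notin\{l_i,0,u_i\}$ for all $i$, then all runs converge R-linearly for all $\alpha$ if and only if $\alpha^*=\infty$.
- For almost every least squares problem, parity decides between linear convergence, possibly slow convergence and possible divergence. We also give an $l_1$-$l_2$ problem whose iterates can fail to converge exactly at the threshold.
- Parity still matters when the tolerances may increase. For almost every least squares problem with $m=2$ and even $n\ge4$, the fastest escape is then $r^{1/3+o(1)}$ after $r$ steps. For odd $n\ge3$ and large $\alpha$, every exponent below 1 occurs.

Section 2 recalls the method, and Section 3 studies reflection orbits. Sections 4 and 5 give the upper and lower bounds. Section 6 treats nonmonotone tolerances, and Section 7 concludes.

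We write $f(x)=g(Ax)+\langle b,x\rangle$, $A_j$ for the $j$th column of $A$, and $F^*$ for the optimal value. Norms are Euclidean. The relation $p_r\asymp q_r$ means that $p_r/q_r$ eventually lies between two positive constants.

## 2 Preliminaries

We keep the standing hypotheses of [6].

**Assumption 2.1.** The columns of $A$ are nonzero, $l_i<0<u_i$ for all $i$, and a solution $x^*$ exists. The closed, strictly convex function $g$ is $C^2$ on its open domain, and $Q:=\nabla^2g(Ax^*)$ is positive definite.

The vector $Ax^*$ is the same for all solutions. We call a solution *regular* if $x_i^*\notin\{l_i,0,u_i\}$ for all $i$.

### 2.1 The ICD method

Let $P(x)$ be obtained by soft-thresholding $x-\nabla f(x)$ at the levels $\tau_i$ and projecting onto $[l,u]$. Start from a feasible $x^0$ with $F(x^0)<\infty$. Step $r$ changes only coordinate $i=i(r):=1+(r\bmod n)$, by an amount $d_r$. Let $\{\delta_r\}$ be positive and nonincreasing with limit 0, and put $\varepsilon^0=\delta_0$.

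**Definition 2.1.** The sequence $\{x^r\}$ is an *α-run* if there are tolerances $\varepsilon^{r+1}$ such that, for every $r$:

1. $F(x^{r+1})$ is at most the value obtained by setting coordinate $i$ to any finite one of $l_i,0,u_i,x_i^r$;
2. $x^{r+1}$ is feasible;
3. $|x_i^{r+1}-P(x^{r+1})_i|\le\varepsilon^{r+1}$;
4. $\varepsilon^{r+1}\le\min\{\delta_r,\ \alpha|d_r|,\ \varepsilon^r\}$.

These are conditions (i)–(iv) of [6, Assumption 3.1], with (iii) in the form given by [6, Theorem 2.2]. Variable constants $\alpha_r$ that are eventually at most $\alpha$ are covered by discarding finitely many sweeps.

### 2.2 Reduction near the solution set

Put

$$a_i=Q^{1/2}A_i,\quad h_i=\|a_i\|^2,\quad H=A^TQA,\quad V=\operatorname{span}\{a_i\},\quad y^r=Q^{1/2}A(x^r-x^*).$$

Then $y^{r+1}=y^r+d_ra_{i(r)}$. The function

$$\varphi(y)=g(Ax^*+Q^{-1/2}y)-g(Ax^*)-\langle\nabla g(Ax^*),Q^{-1/2}y\rangle$$

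satisfies $\varphi(y)=\frac12\|y\|^2+o(\|y\|^2)$ and $\nabla\varphi(y)=y+o(\|y\|)$. Both remainders vanish if $g$ is quadratic.

Let $I_i$ be the interval of minimizers of $t\mapsto\nabla_if(x^*)t+\tau_i|t|$ on $[l_i,u_i]$. The box $\mathcal I=\prod_iI_i$ contains $x^*$, and $F-F^*=\varphi(y)$ on it. We call coordinate $i$ *frozen* if $I_i$ is a point.

The next lemma combines Theorem 4.1 and Lemma 4.6 of [6], whose proofs do not use (1.2).

**Lemma 2.1.** *Along every α-run, $y^r\to0$, and $x^r\in\mathcal I$ for all large $r$.*

If $i$ is not frozen, then $I_i$ is $[l_i,0]$ or $[0,u_i]$ when $\tau_i>0$, and $[l_i,u_i]$ when $\tau_i=0$. For large $r$, condition 3 therefore reads

$$\Big|x_i^{r+1}-\operatorname{proj}_{I_i}\big(x_i^{r+1}-\langle a_i,\nabla\varphi(y^{r+1})\rangle\big)\Big|\le\varepsilon^{r+1}. \tag{2.1}$$

For least squares, $\mathcal I=\mathbb R^n$ and (2.1) holds for all $r$.

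## 3 Reflection orbits

Let $\nu_i=a_i/\|a_i\|$. On $V$, define $R_i=I-2\nu_i\nu_i^T$ and $C=R_n\cdots R_1$. If we start from $y$ and reflect at every step, then step $s$ changes its coordinate by

$$\ell_s(y)=-\frac{2\langle w_s,y\rangle}{\|a_{i(s)}\|},\qquad w_s:=R_{i(0)}\cdots R_{i(s-1)}\nu_{i(s)}.$$

We have $w_{s+n}=C^{-1}w_s$ and $\ell_{s+n}=\ell_s\circ C$. The vectors $w_0,\dots,w_{n-1}$ span $V$, since they arise from $\nu_1,\dots,\nu_n$ by a unit triangular transformation.

Let $V_0$ be the subspace of periodic points of $C$. It corresponds to the eigenvalues that are roots of unity.

**Definition 3.1.** The matrix $H$ is *resonant* if some $p\in V_0$ has $\ell_s(p)\ne0$ for all $s$. In that case, set

$$\alpha^*=\min_p\frac{\max_s\frac12h_{i(s)}|\ell_s(p)|}{\min_s|\ell_s(p)|}, \tag{3.1}$$

where $p$ ranges over such points. Otherwise set $\alpha^*=\infty$.

These notions depend only on $H$, which determines the $a_i$ up to an isometry. Only finitely many functionals $\ell_s|_{V_0}$ occur. Hence the minimum is attained, and $H$ is resonant exactly when none of $\ell_0,\dots,\ell_{n-1}$ vanishes identically on $V_0$. Also $\alpha^*\ge h_{\max}/2$, where $h_{\max}=\max_ih_i$.

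Let $G$ be the closure of $\{C^k:k\ge0\}$. It is a compact abelian Lie group, and $C^{k_j}\to I$ for some $k_j\to\infty$. Its identity component $G_0$ has finite index, so it contains a positive power of $C$. Thus the Haar average satisfies

$$\int_{G_0}Uy\,dU\in V_0\quad\text{for all }y\in V. \tag{3.2}$$

**Lemma 3.1.** *Suppose that $y\ne0$ and $\frac12h_{i(s)}|\ell_s(y)|\le\beta|\ell_{s'}(y)|$ whenever $s\ge s'$. Then $\alpha^*\le\beta$.*

*Proof.* Replacing $s$ by $s+k_jn$ and passing to the limit gives the inequality for all $s,s'$. Some $\ell_s(y)$ is nonzero, so $\mu:=\inf_s|\ell_s(y)|>0$. By continuity,

$$\mu\le|\ell_s(Uy)|\le2\beta\mu/h_{i(s)}\qquad(U\in G).$$

On the connected set $G_0$, each function $\ell_s(Uy)$ has constant sign. The periodic point (3.2) therefore obeys the same bounds. ∎

To measure the deviation of a step from a reflection, put $e_r=\frac12\langle a_{i(r)},y^r+y^{r+1}\rangle$. With $i=i(r)$, we have

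$$\|y^{r+1}\|^2-\|y^r\|^2=2d_re_r,\qquad y^{r+1}-R_iy^r=2e_ra_i/h_i. \tag{3.3}$$

**Lemma 3.2.** *Suppose that 1 is not an eigenvalue of $C$. There are a linear map $\Lambda$ and vectors $v_1,\dots,v_n\in\ker A$ such that every cyclic sequence of coordinate steps satisfies*

$$x^{kn}-x^0=\Lambda(y^{kn}-y^0)+\sum_{r<kn}e_rv_{i(r)}. \tag{3.4}$$

*Moreover, $v_i\ne0$ if some vector in $\ker A$ has a nonzero $i$th coordinate.*

*Proof.* Write $H=T+T^T$ with $T$ lower triangular. Its diagonal entries are $h_i/2$, so it is invertible. For a sweep starting at $x^*+\xi$, the vectors $d$ and $e$ of its steps and deviations satisfy

$$e=Td+H\xi. \tag{3.5}$$

Let $\Pi$ be the orthogonal projection onto $\ker A=\ker H$, and define $\Theta d=(\sum_id_ia_i,\ \Pi Td)\in V\times\ker A$.

If $\Theta d=0$, then $Td=-H\xi$ for some $\xi$. By (3.3) and (3.5), $d$ is the reflection sweep from $y=\sum_i\xi_ia_i$, and $Cy=y$. Hence $y=0$ and $d=0$. Counting dimensions, $\Theta$ is bijective.

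Finally, (3.5) gives $\Pi Td=\Pi e$ in every sweep. Sum over the sweeps and apply $\Theta^{-1}$. The vector $v_i$ is $\Theta^{-1}(0,\Pi_i)$, where $\Pi_i$ is the $i$th column of $\Pi$. ∎

**Lemma 3.3.** *Let $\varrho=\min\{m,n\}$. For almost all $a_1,\dots,a_n\in\mathbb R^m$:*

*(a) 1 is an eigenvalue of $C$ if and only if $n-\varrho$ is odd;*

*(b) $V_0=\{0\}$ if $n$ and $\varrho$ are both even, and $H$ is resonant otherwise.*

*Proof.* For every $m\ge n$, Gaussian vectors give $H$ a positive density on the positive definite cone. Thus the case $m>n$ follows from $m=n$, and we may assume $m\le n$ and $V=\mathbb R^m$.

The entries of $C$ and $\ell_s$ are rational functions of the $a_i$. Such a function is nonzero almost everywhere if it is nonzero somewhere. By the Cartan–Dieudonné theorem, padded with repeated reflections, every orthogonal matrix of determinant $(-1)^n$ occurs as $R_n\cdots R_1$.

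If $n-m$ is odd, then $\det(-C)=-1$, so 1 is an eigenvalue. If $n-m$ is even, the example $C=-I$ shows that $\det(C-I)\not\equiv0$. This proves (a).

If $m$ and $n$ are even, a block rotation through irrational multiples of $\pi$ shows that $\det(C^q-I)\not\equiv0$ for each $q\ge1$. Hence $V_0=\{0\}$ almost everywhere.

In the remaining cases, take $\lambda=1$ if $n-m$ is odd, and $\lambda=-1$ if $n$ and $m$ are odd. Then $\lambda$ is always an eigenvalue, so the columns of $\operatorname{adj}(C-\lambda I)$ lie in $V_0$. This eigenvalue is simple for $C=\lambda\operatorname{diag}(1,-1,\dots,-1)$. It remains simple after a small perturbation that makes the $a_i$ span $\mathbb R^m$. Some $\ell_s$ is then nonzero on its eigenvector.

A cyclic shift of the $a_i$ conjugates $C$ and shifts the steps. Therefore $\ell_s\circ\operatorname{adj}(C-\lambda I)\not\equiv0$ for every $s<n$, which proves resonance almost everywhere. ∎

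## 4 Convergence beyond the smallness condition

We first show that a run which stalls must approach a reflection orbit. Set $\chi=1$ for smooth and unconstrained problems, and $\chi=\max\{1,h_{\max}/2\}$ otherwise.

**Lemma 4.1.** *Suppose that no coordinate is frozen. Let an α-run and indices $r_j\to\infty$ satisfy $y^{r_j}\ne0$ and $\varphi(y^{r_j+j})/\varphi(y^{r_j})\to1$. Then*

$$\alpha^*\le\chi\alpha\qquad\text{and}\qquad\liminf_j\ \varepsilon^{r_j+1}/\|y^{r_j}\|>0.$$

*For least squares, the run may depend on $j$ and the $r_j$ may be arbitrary.*

*Proof.* Put $t_j=\|y^{r_j}\|$. For each fixed $s$, descent and the hypothesis give $\|y^{r_j+s}\|/t_j\to1$. Thus the steps and tolerances divided by $t_j$ are bounded. From any subsequence we can extract a further one on which $r_j\bmod n$ is constant and, for all $s$,

$$t_j^{-1}\big(y^{r_j+s},\ x^{r_j+s}-x^{r_j},\ d_{r_j+s},\ \varepsilon^{r_j+s+1}\big)\to(Y^s,X^s,D_s,E_s).$$

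We may also assume that the endpoints of $(I_i-x_i^{r_j})/t_j$ converge in $[-\infty,\infty]$. Call the limit interval $\bar I_i$.

We have $\|Y^s\|=1$, and $E_s$ is nonincreasing with $E_s\le\alpha|D_s|$. For the coordinate $i$ of step $s$, (2.1) gives

$$\big|X_i^{s+1}-\operatorname{proj}_{\bar I_i}(X_i^{s+1}-\langle a_i,Y^{s+1}\rangle)\big|\le E_s. \tag{4.1}$$

If $D_s\ne0$, the step is a reflection, and $\langle a_i,Y^{s+1}\rangle=h_iD_s/2$. Since $X_i^s\in\bar I_i$, the left side of (4.1) is at least $\min\{1,h_i/2\}|D_s|$. It equals $h_i|D_s|/2$ if $\bar I_i=\mathbb R$. In all cases,

$$\tfrac12h_i|D_s|\le\chi E_s\le\chi\alpha|D_{s'}|\qquad(s\ge s'). \tag{4.2}$$

Suppose that some $D_s$ is zero. Then all later $D_s$ and $E_s$ vanish, and the limit sequence rests at a point $(X,Y)$. By (4.1),

$$\sum_i\langle a_i,Y\rangle(\bar X_i-X_i)\ge0\quad\text{for all }\bar X\in\textstyle\prod_i\bar I_i.$$

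Hoffman's bound [4] shows that the distance from $x^{r_j}\in\mathcal I$ to the polyhedron $\{x\in\mathcal I:Ax=Ax^*\}$ is $O(t_j)$. Rescaling nearest points and taking a limit gives $\bar X\in\prod_i\bar I_i$ with $\sum_i(\bar X_i-X_i)a_i=-Y$. Then $-\|Y\|^2\ge0$, which is impossible.

Thus every step is a nonzero reflection. Now (4.2) gives $E_0>0$. Lemma 3.1, applied from the start of a sweep, gives $\alpha^*\le\chi\alpha$.

For least squares, $\varphi$ is exactly quadratic and (2.1) always holds. The argument then needs neither a fixed run nor large indices. ∎

**Theorem 4.1.** *If $\alpha<\alpha^*/\chi$, or if some coordinate is frozen, then every α-run converges R-linearly to a solution. For least squares with $\alpha<\alpha^*$, there are $K$ and $c<1$, depending only on $A$ and $\alpha$, such that every α-run satisfies*

$$F(x^r)-F^*\le Kc^r\,(F(x^0)-F^*). \tag{4.3}$$

*Proof.* A frozen coordinate eventually makes a zero step, by Lemma 2.1. Condition 4 then forces all later tolerances to vanish. The run becomes exact, and exact runs converge R-linearly by [6, Theorem 4.3].

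Otherwise, Lemma 4.1 implies that there is an integer $M$ with

$$\varphi(y^{r+M})\le(1-1/M)\varphi(y^r) \tag{4.4}$$

for all large $r$. Indeed, a failure for every $M=j$ would supply the indices $r_j$ of that lemma. Hence $\|y^r\|$ and $|d_r|$ decay geometrically, and so does the distance to the limit.

For least squares, the last sentence of Lemma 4.1 gives one $M$ for all runs and all $r$. ∎

Since $\alpha^*/\chi\ge\min\{1,h_{\max}/2\}$, condition (1.2) can always be replaced by $\alpha<\min\{1,h_{\max}/2\}$. This bound involves the largest coordinate curvature, whereas (1.2) is limited by the smallest.

**Theorem 4.2.** *Consider an α-run with arbitrary $\alpha$.*

*(a) If $\delta_{r+1}/\delta_r\to1$, then $\|y^r\|=O(\delta_r)$ and $\|x^r\|=O(\sum_{s\le r}\delta_s)$.*

*(b) If $g$ is quadratic and 1 is not an eigenvalue of $C$, then $\{x^r\}$ converges to a solution.*

*Proof.* We may assume that no coordinate is frozen. By the second conclusion of Lemma 4.1, there is $M$ such that every large $r$ satisfies (4.4) or $\varepsilon^{r+1}>\|y^r\|/M$.

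For (a), this gives $\varphi(y^{r+M})\le\max\{(1-1/M)\varphi(y^r),M^2\delta_r^2\}$ for large $r$. Since $\delta_{r+M}/\delta_r\to1$, the ratio $\varphi(y^r)/\delta_r^2$ is bounded. Thus $\|y^r\|$ and $|d_r|$ are $O(\delta_r)$.

For (b), if $\varepsilon^{r+1}>\|y^r\|/M$, then $|d_r|>\|y^r\|/(\alpha M)$. By (3.3),

$$|e_r|\le\alpha M(\|y^r\|-\|y^{r+1}\|).$$

If instead (4.4) holds, then

$$|e_r|\le\|a_i\|\|y^r\|\le2M\|a_i\|(\|y^r\|-\|y^{r+M}\|).$$

Both bounds telescope, so $\sum_r|e_r|<\infty$. Lemma 3.2 and $y^r\to0$ finish the proof. ∎

## 5 Slow and divergent runs

A periodic orbit is not itself a run, because its residuals do not tend to zero. We need an orbit that can shrink without changing its shape, while every single step descends. We find one at an analytic center of the hyperplanes $w_s^\perp$.

**Lemma 5.1.** *Let $H$ be resonant. There are a unit vector $p\in V_0$, a multiple $N$ of $n$, and constants $c,\kappa_0\in(0,1)$ with the following property. For each $\kappa\in[0,\kappa_0]$, there is a path $p_{s+1}=p_s+d_s(\kappa)a_{i(s)}$ from $p_0=p$ to $p_N=(1-\kappa)p$ such that*

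$$|d_s(\kappa)|\ge c,\qquad d_s(\kappa)=\ell_s(p)+O(\kappa),\qquad\|p_s\|^2-\|p_{s+1}\|^2\ge c\kappa.$$

*Its total displacement in $x$ is $v+O(\kappa)$, where $v\in\ker A$ is nonzero if and only if 1 is an eigenvalue of $C$.*

*Proof.* Choose $q$ with $C^q=I$ on $V_0$, and put $U=C^{-q}$. The fixed space of $U$ is $V_0$. Let $p$ maximize $\prod_{s<qn}|\langle w_s,p\rangle|$ on the unit sphere of $V_0$. The maximum is positive by resonance. The Lagrange condition gives

$$\sum_{s<qn}\frac{w_s}{\langle w_s,p\rangle}=qn\,p+p',\qquad p'\perp V_0.$$

For $N=Jqn$, it follows that

$$\sum_{s<N}\frac{w_s}{\langle w_s,p\rangle}=Np+(I-U)^{-1}(I-U^J)p',$$

where the inverse is taken on $V_0^\perp$. By recurrence, we can choose $J$ so that the last term is as small as we wish. Since $w_0,\dots,w_{n-1}$ span $V$, we can absorb this term into their coefficients without changing any sign. We obtain

$$p=\sum_{s<N}\eta_s\langle w_s,p\rangle w_s,\qquad\eta_s>0,\quad\langle w_s,p\rangle\ne0. \tag{5.1}$$

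For the same reason, such a representation persists under small changes of $p$ in $V_0$. If 1 is an eigenvalue of $C$, we may therefore assume that the projection $\hat p$ of $p$ onto $\ker(C-I)$ is nonzero.

Now take the steps $p_{s+1}=p_s-(2-\lambda_s)\langle\nu_{i(s)},p_s\rangle\nu_{i(s)}$. They give $p_N=C^{N/n}\Psi(\lambda)$, where

$$\Psi(\lambda)=(I-\lambda_{N-1}w_{N-1}w_{N-1}^T)\cdots(I-\lambda_0w_0w_0^T)p.$$

The derivative $\Psi'(0)\lambda=-\sum_s\lambda_s\langle w_s,p\rangle w_s$ is onto $V$, and $\Psi'(0)\eta=-p$ by (5.1). The implicit function theorem gives $\lambda(\kappa)=\kappa\eta+O(\kappa^2)$ with $\Psi(\lambda(\kappa))=(1-\kappa)p$. Since $C^{N/n}p=p$, the endpoint is as required.

Step $s$ lowers the squared norm by $\lambda_s(2-\lambda_s)\langle\nu_{i(s)},p_s\rangle^2$. The three estimates follow for small $\kappa$.

At $\kappa=0$ the path is closed, so its displacement $v$ lies in $\ker A$. Finally,

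$$v_i=\sum_{k<N/n}\ell_{i-1}(C^kp)=(N/n)\,\ell_{i-1}(\hat p).$$

Thus $v=0$ exactly when $\hat p=0$. ∎

**Theorem 5.1.** *Suppose that (1.1) has a regular solution and $H$ is resonant. There is a finite $\alpha_0$, depending only on $H$, such that (a)–(c) hold for all $\alpha\ge\alpha_0$.*

*(a) For some $\{\delta_r\}$, there is an α-run with $(F(x^r)-F^*)^{1/r}\to1$.*

*(b) Suppose that $g$ is quadratic and 1 is not an eigenvalue of $C$. For every $\{\delta_r\}$ with $\delta_{r+1}/\delta_r\to1$, there is an α-run with $\|y^r\|\asymp\delta_r$.*

*(c) Suppose that the problem is smooth and unconstrained and 1 is an eigenvalue of $C$. There is an α-run with*

$$\|y^r\|\asymp\delta_r,\qquad\|x^r\|\asymp\sum_{s\le r}\delta_s\to\infty$$

*in each of the following cases:*

- *$g$ is quadratic, $\delta_{r+1}/\delta_r\to1$ and $\sum_r\delta_r=\infty$;*
- *$\nabla^2g$ is Lipschitz near $Ax^*$ and $\delta_r=1/(r+1)$.*

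*Moreover, for least squares, no estimate (4.3) holds when $\alpha\ge\alpha^*$, whatever $\{\delta_r\}$ is prescribed.*

*Proof.* Let $x^*$ be regular. Suppose that every coordinate stays a fixed distance from $l_i,0,u_i$, that $x^r\in\mathcal I$, and that $\|y^r\|$ is small enough. Then condition 3 reads $|\langle a_i,\nabla\varphi(y^{r+1})\rangle|\le\varepsilon^{r+1}$. Condition 1 reduces to descent: moving a small fixed distance either way along the coordinate raises $F$ above $F(x^r)$, and convexity handles the more distant test points. We will keep the iterates in this situation.

Define $\omega(t)=\sup_{0<\|y\|\le t}\big|\varphi(y)/\|y\|^2-\frac12\big|$, which tends to 0 with $t$. Consider positive numbers $t_j\to0$ with

$$t_{j+1}=(1-\kappa_j)t_j,\qquad4\omega(t_j)/c\le\kappa_j\le\kappa_0. \tag{5.2}$$

Start within $O(t_0)$ of a solution $\bar x$, with $y^0=t_0p$. In the $j$th block of $N$ steps, use the path of Lemma 5.1 for $\kappa_j$, scaled by $t_j$.

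Each step lowers $\varphi$ by at least $t_j^2(c\kappa_j/2-2\omega(t_j))\ge0$, and its length is at least $ct_j$. For small $t_0$, its residual is at most $K_0t_j$, where $K_0=2\sqrt{h_{\max}}$. Use the tolerance $K_0t_j$ throughout the block. Then conditions 3 and 4 hold with $\alpha_0=K_0/c$, provided $K_0t_j\le\delta_r$ in that block.

Since $\sum_jt_j\kappa_j=t_0$, the iterates in block $J$ satisfy

$$x^r=\bar x+\Big(\sum_{j<J}t_j\Big)v+O(t_0). \tag{5.3}$$

For (a), take $\bar x=x^*$, a small $t_0$, and

$$\kappa_j=\max\{4\omega(t_j)/c,\ \kappa_0(j+1)^{-1/2}\}.$$

Then $\sum_jt_j=O(t_0)$, so the run stays near $x^*$. Also $\kappa_j\to0$, so $t_j^{1/j}\to1$. Take $\delta_r=K_0t_j+1/(r+1)$ in block $j$.

For (b) and (c), take $t_j=\gamma\,\delta_{(j+j_0)N}$, first choosing $j_0\ge1$ large and then $\gamma>0$ small. If $g$ is quadratic, then $\omega=0$. In the Lipschitz case, $\omega(t_j)=O(\gamma/(j+j_0))$, while $\kappa_j\ge1/(j+j_0+2)$. Thus (5.2) and $K_0t_j\le\delta_r$ hold in both cases.

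In (b) we have $v=0$, and we take $\bar x=x^*$. In (c), take $\bar x=x^*+\beta v$, with $\beta$ so large that $\bar x_i$ has the sign of $v_i$ whenever $v_i\ne0$. By (5.3), all coordinates stay away from the test points. The stated orders of magnitude follow.

For the last assertion, take a minimizer in (3.1) and scale it by a small $t$. Starting near $x^*$, follow its reflection orbit for any prescribed number of steps, with the largest residual as the constant tolerance. Then continue with exact steps. For small $t$ this is an $\alpha^*$-run, and it makes no progress during the prescribed steps. ∎

The orders in (b) and (c) match the upper bounds of Theorem 4.2(a). We can now state the main conclusion.

**Theorem 5.2.** *(a) Suppose that (1.1) has a regular solution. Then all α-runs converge R-linearly, for all $\alpha$ and $\{\delta_r\}$, if and only if $H$ is not resonant.*

*(b) Fix $m,n$ and put $\varrho=\min\{m,n\}$. For almost every $(A,z)$, the least squares problem behaves as follows. In the last column, $\alpha\ge\alpha_0$, and $\{\delta_r\}$ is any nonsummable sequence as in Section 2.1 with $\delta_{r+1}/\delta_r\to1$.*

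| Parities of $n$ and $\varrho$ | Every run, for every $\alpha$ | Some run |
|---|---|---|
| both even | $x^r$ converges R-linearly | — |
| both odd | $x^r$ converges | $F(x^r)-F^*\asymp\delta_r^2$ |
| different | $F(x^r)\to F^*$ | $\lVert x^r\rVert\asymp\sum_{s\le r}\delta_s\to\infty$ |

*Proof.* Part (a) follows from Theorems 4.1 and 5.1(a). For (b), let $A^+$ be the pseudoinverse. Since $A$ has no zero column, $A^+$ has no zero row. Thus the solution $A^+z$ is regular for almost every $z$. Apply Lemma 3.3 and Theorems 4.1, 4.2 and 5.1. ∎

Nonconvergence can also occur with positive weights and a compact solution set, exactly at the threshold.

**Example 5.1.** Let $F(x)=\frac12(x_1+x_2-2)^2+|x_1|+|x_2|$. Here $C=I$, $\chi=1$ and $\alpha^*=\frac12$. Every run with $\alpha<\frac12$ converges R-linearly, while (1.2) requires $\alpha<\frac14$.

Take $\alpha=\frac12$ and any nonsummable $\{\delta_r\}$. In the positive quadrant, $F=\frac12y^2+\frac32$ with $y=x_1+x_2-1$. Start with $x_1^0=\frac12$ and $y^0=\min\{\delta_0,10^{-2}\}$, and use $\varepsilon^{r+1}=|y^{r+1}|$. Both of the following moves satisfy condition 4:

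$$y^{r+1}=-\operatorname{sgn}(y^r)\min\{|y^r|,\delta_r\},\qquad y^{r+1}=\operatorname{sgn}(y^r)\min\{|y^r|/3,\delta_r\}.$$

Repeating the first move drives $x_1$ monotonically, with nonsummable increments. One use of the second move, at an update of $x_2$, reverses the direction.

Reverse whenever $x_1$ passes $\frac23$ upward or $\frac13$ downward. Both coordinates remain in $[\frac14,\frac34]$, so conditions 1–3 hold. Since the steps tend to zero, every $(t,1-t)$ with $t\in[\frac13,\frac23]$ is an accumulation point.

## 6 Nonmonotone tolerances

A *weak α-run* is defined by deleting $\varepsilon^r$ from the minimum in condition 4. Every α-run is a weak α-run. Hence, when $n>m$ and $n-m$ is odd, Theorem 5.2 already gives escape of order $r^\beta$ for every $\beta\in(0,1)$. Even nullity permits only slower escape.

**Theorem 6.1.** *Let $n>m$ with $n-m$ even. For almost every least squares problem:*

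*(a) every weak run satisfies $\|x^r\|=o(\sqrt r)$;*

*(b) if $m$ is even and $\alpha\ge h_{\max}/2$, then for some $\{\delta_r\}$ there is a weak α-run with $\|x^r\|\to\infty$;*

*(c) if $m=2$, then every weak run satisfies $\|x^r\|\le r^{1/3+o(1)}$, and the run in (b) can be chosen with $\|x^r\|=r^{1/3+o(1)}$.*

*Proof.* By Lemma 3.3, Lemma 3.2 applies. It gives $\|x^r\|=O(1+\sum_{s<r}|e_s|)$.

**(a)** Conditions 3 and 4 give $|e_r|\le(\alpha+h_i/2)|d_r|$. By (3.3), $\sum_re_r^2<\infty$. The Cauchy–Schwarz inequality, applied to tails, proves the claim.

**(b)** Almost everywhere, $V_0=\{0\}$, the vector $v_1$ of Lemma 3.2 is nonzero, and a regular solution $x^*$ exists. In addition, the vectors $C^k\nu_1$ span $V$ almost everywhere. As in Lemma 3.3, one example suffices for this. Choose a rotation $C$ with distinct eigenvalues and a cyclic unit vector $\nu_1$, and factor $CR_1$ into $n-1$ reflections.

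For $y\ne0$, the function $U\mapsto\langle\nu_1,Uy\rangle$ is therefore not identically zero on $G$. By (3.2), it has mean zero on each component. Its maximum is thus positive, and by compactness it is at least $\gamma\|y\|$ for some fixed $\gamma\in(0,\frac12]$. On a component where the maximum is attained, the function takes every value in $[0,\gamma\|y\|]$.

Put $\eta_j=\gamma(j\log j)^{-1/2}$ for $j\ge2$. In stage $j$, perform reflection sweeps until a sweep begins with

$$\eta_j/2<\langle\nu_1,y\rangle/\|y\|<\eta_j. \tag{6.1}$$

This happens because the powers of $C$ are dense in $G$. In that sweep, minimize exactly in coordinate 1 and reflect in the others.

The stage multiplies $\|y\|^2$ by a factor between $1-\eta_j^2$ and $1-\eta_j^2/4$. Hence $y^r\to0$, but $\|y\|\ge c(\log j)^{-1/4}$ in stage $j$, for some $c>0$. The only nonzero deviation in the stage is $e_r=\frac12\langle a_1,y^r\rangle$. After $J$ stages, the sum $S$ of the deviations therefore satisfies

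$$S\ge c'\sqrt J/\log J. \tag{6.2}$$

Start near $x^*+\beta v_1$, with $\beta$ large and $y^0\ne0$ small. By (3.4), the iterates are $x^*+(\beta+S)v_1+O(\|y^0\|)$. They tend to infinity with all coordinates bounded away from zero, so condition 1 holds. Each residual is $0$ or $h_i|d_r|/2$. Use it as the tolerance, and take $\delta_r=\sqrt{h_{\max}}\|y^r\|+1/(r+1)$.

**(c)** Now $C$ is a rotation through an angle $2\pi\theta$, equal to twice the alternating sum of the polar angles of the columns. By [7], for almost every $A$ and every $\zeta>0$,

$$\operatorname{dist}(q\theta,\mathbb Z)\ge c_\zeta q^{-1-\zeta}\qquad(q\ge1). \tag{6.3}$$

*Lower bound.* By (6.3), consecutive continued fraction denominators satisfy $q'=O(q^{1+\zeta})$. For such a denominator $q$, any $q$ consecutive orbit points meet every arc longer than $6\pi/q$. The set (6.1) contains an arc of length $\eta_j/2$, so stage $j$ lasts $O(\eta_j^{-1-\zeta})$ sweeps. Thus $J$ stages take $O(J^{3/2+\zeta})$ steps. With (6.2), this gives $\|x^r\|\ge r^{1/3-o(1)}$.

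*Upper bound.* Consider any weak run. We may assume $y^r\ne0$ for all $r$, since otherwise the run stops moving. Put

$$\Delta_r=\|y^{r+1}-R_iy^r\|=2|e_r|/\|a_i\|.$$

Fix a small $\eta>0$. Call step $r$ *flat* if $|\langle\nu_i,y^r\rangle|\le\eta\|y^r\|$, and *steep* otherwise.

By descent, a flat step has $\Delta_r\le2\eta\|y^r\|$. For a steep step, combine $|\langle a_i,y^r\rangle|\le(\alpha+h_i)|d_r|$ with (3.3) to obtain

$$\Delta_r=O\big((\|y^r\|-\|y^{r+1}\|)/\eta\big).$$

Hence all steep steps together contribute $O(1/\eta)$ to $\sum_r\Delta_r$.

Divide the run into windows. A window starting at $r_0$ ends as soon as it has $Mn$ steps or its sum of $\Delta_r$ reaches $4n\eta\|y^{r_0}\|$. Here $M=\lfloor c\,\eta^{-1/(1+\zeta)}\rfloor$, with $c>0$ small.

Suppose that one coordinate has flat steps $r$ and $r+qn$ in the same window. Then $y^{r+qn}$ lies within $4n\eta\|y^{r_0}\|$ of the rotation of $y^r$ through $\pm2\pi q\theta$. Both $y^r$ and $y^{r+qn}$ have norm at least $(1-4n\eta)\|y^{r_0}\|$, and both make an angle $O(\eta)$ with the line $\nu_i^\perp$. Therefore $\operatorname{dist}(2q\theta,\mathbb Z)=O(\eta)$. Since $q\le M$, this contradicts (6.3) for small $c$.

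Flat steps thus contribute at most $2n\eta\|y^{r_0}\|$ per window. In a window ended by the second rule, steep steps contribute at least as much as flat ones. Up to time $r$, there are at most $r/(Mn)+1$ other windows. It follows that

$$\sum_{s<r}\Delta_s=O\big(\eta^{-1}+r\eta^{1+1/(1+\zeta)}\big).$$

Taking $\eta=r^{-1/3}$ gives $\|x^r\|=O(r^{1/3+\zeta})$ for every $\zeta>0$. ∎

## 7 Conclusions

For cyclic ICD on problems with a regular solution, periodic reflection orbits determine whether a smallness condition on $\alpha$ is needed. For generic least squares data, the condition is redundant when the number of variables and the rank are both even. Some such condition is needed for a linear rate when both are odd, and for convergence of the iterates when their parities differ. A frozen coordinate makes it redundant for a simpler reason: the monotone tolerance eventually forces exact steps.

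The threshold $\alpha^*$ is exact for uniform least squares rates, but our individual sublinear runs use a constant $\alpha_0$ that may be larger. For problems with neither a regular solution nor a frozen coordinate, we have only sufficient conditions. General almost cyclic rules, and the exact escape exponent of weak runs with even nullity and rank above two, are not settled here.

## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Mathematical Programming, Vol. 137, pp. 91–129, 2013.

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

[3] H. S. M. Coxeter, The product of the generators of a finite group generated by reflections, Duke Mathematical Journal, Vol. 18, pp. 765–782, 1951.

[4] A. J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.

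[5] R. B. Howlett, Coxeter groups and M-matrices, Bulletin of the London Mathematical Society, Vol. 14, pp. 137–141, 1982.

[6] X. Hua and N. Yamashita, An inexact coordinate descent method for the weighted l₁-regularized convex optimization problem, manuscript, September 24, 2012.

[7] A. Ya. Khinchin, Continued Fractions, University of Chicago Press, 1964.

[8] Z. Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, Journal of Optimization Theory and Applications, Vol. 72, pp. 7–35, 1992.

[9] L. Maia, D. H. Gutman and R. C. Hughes, The inexact cyclic block proximal gradient method and properties of inexact proximal maps, arXiv:2201.00896, 2022.

[10] A. M. Ostrowski, On the linear iteration procedures for symmetric matrices, Rendiconti di Matematica e delle sue Applicazioni, Vol. 14, pp. 140–163, 1954.

[11] C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, SIAM Journal on Matrix Analysis and Applications, Vol. 44, pp. 212–239, 2023.

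[12] R. Tappenden, P. Richtárik and J. Gondzio, Inexact coordinate descent: complexity and preconditioning, arXiv:1304.5530, 2013.
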